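# A Modified BFGS Method Has Worst-Case Complexity of Order κ^{11/6} for Uniformly Convex Problems in Three or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified BFGS method (MBFGS) of Xiao and Ye converges on uniformly convex functions under the weak Wolfe-Powell (WWP) step size rule. We determine its worst-case speed. Suppose that the eigenvalues of the Hessian and of the initial matrix lie in $[\lambda_1,\lambda_2]$, and that $\kappa=\lambda_2/\lambda_1$ is large. In every fixed dimension $n\ge3$, the worst case over such problems and over admissible steps is $\Theta(\kappa^{11/6}\ln(1/\varepsilon))$ iterations for a relative error $\varepsilon\le1/2$. The corresponding exponent is at most $1$ for BFGS and at most $3/2$ for the method of Wei, Li and Qi.

**Key words** unconstrained optimization, modified BFGS method, condition number, worst-case complexity

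## 1 Introduction

We study the problem
$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$
where $f$ is uniformly convex with minimum $f^*$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS formula is
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{1.2}$$
To make use of function values, Wei, Li and Qi [2] introduced
$$y_k^*=y_k+\frac{2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k}{\|s_k\|^2}\,s_k.\tag{1.3}$$
Their method, WLQBFGS, has $y_k^*$ in place of every $y_k$ in (1.2). Xiao and Ye [1] kept the original denominator:
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k}.\tag{1.4}$$
They combined this formula with the WWP rule
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{1.5}$$
where $0<\delta<1/2$ and $\delta<\sigma<1$.

**Algorithm MBFGS**

**Step 0** Take $x_0\in R^n$ and $B_0\succ0$, and put $k=0$.

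**Step 1** Terminate if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2** Take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.5).

**Step 3** Form $B_{k+1}$ by (1.4), increase $k$ and return to Step 1.

Reference [1] proves $\liminf\|g_k\|=0$ for uniformly convex functions, without a rate. It also reports that MBFGS is slightly more efficient on average than BFGS and WLQBFGS on a test set.

More is known about BFGS. Using the trace and determinant technique of Powell [3] and Byrd and Nocedal [4], Jin, Jiang and Mokhtari [5] obtained a global linear factor $1-c/\kappa$ under (1.5). Ding et al. [6] treated convex functions that are not strongly convex. For MBFGS, a direct use of this technique gives the factor $1-c/\kappa^2$ (Remark 2.1). We know of no earlier rate or lower bound for MBFGS in terms of $\kappa$.

We prove that the correct exponent is $11/6$. Let $\mathcal K(n,\kappa,\varepsilon)$ be the largest number of iterations that MBFGS can take to reach $f_k-f^*\le\varepsilon(f_0-f^*)$. The maximum is over all starting points, all WWP steps, all $f\in C^\infty(R^n)$ with $\lambda_1I\preceq\nabla^2f\preceq\lambda_2I$, and all $B_0$ with $\lambda_1I\preceq B_0\preceq\lambda_2I$. For $n\ge3$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$,
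$$c\,\kappa^{11/6}\ln\frac1\varepsilon\ \le\ \mathcal K(n,\kappa,\varepsilon)\ \le\ C\Big(\kappa^{11/6}\ln\frac1\varepsilon+n\kappa^{1/6}\ln\kappa\Big).\tag{1.6}$$
The positive constants $c,C,\kappa_0$ depend only on $\delta$ and $\sigma$.

The lower bound prescribes a self-similar orbit first and interpolates a function afterwards. This strategy comes from the nonconvex BFGS counterexamples of Mascarenhas [7] and Dai [8]. Liu et al. [9] recently used a prescribed orbit to show that DFP can fail on uniformly convex functions. Our interpolation step is that of Taylor, Hendrickx and Glineur [10].

Section 2 proves the upper bound in (1.6) with a new potential function. Section 3 constructs the example and compares the three methods.

## 2 Convergence rate analysis

**Assumption 2.1** The function $f$ is $\lambda_1$-strongly convex, its gradient is $\lambda_2$-Lipschitz, and $\kappa=\lambda_2/\lambda_1$.

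The iterates do not change if $f$ and $B_0$ are multiplied by the same positive number. We therefore take $\lambda_1=1$ and $f^*=0$, so that $2f_k\le\|g_k\|^2\le2\kappa f_k$. We may suppose that no $g_k$ vanishes. In this section, $C$ and the constants in $\lesssim$ depend only on $\sigma$. Put
$$e_k=s_k^Ty_k,\quad \rho_k=\frac{s_k^Ty_k^*}{e_k},\quad m_k=\frac{e_k}{\|s_k\|^2},\quad \omega_k=\frac{-g_k^Ts_k}{f_k},\quad t_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}.$$
Then (1.4) reads
$$B_{k+1}=C_k+b_kb_k^T,\qquad C_k=B_k-t_k\frac{g_kg_k^T}{\|g_k\|^2},\qquad b_k=\frac{y_k^*}{\sqrt{e_k}},$$
where $C_k\succeq0$ and $C_ks_k=0$. With $D_{jl}=f_j-f_l-g_l^T(x_j-x_l)$, formula (1.3) gives
$$s_k^Ty_k^*=2D_{k,k+1},\qquad D_{k,k+1}+D_{k+1,k}=e_k.\tag{2.1}$$

**Lemma 2.1** For every $k$,
$$\kappa^{-1/2}\le\rho_k\le2,\quad \rho_k^{-1}\le m_k\le\kappa\rho_k,\quad \|b_k\|^2\le4\kappa\rho_k,\quad (1-\sigma)\omega_k\le\frac{e_k}{f_k}\le2\sqrt\kappa\,\omega_k,\tag{2.2}$$
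$$\operatorname{Tr}B_{k+1}=\operatorname{Tr}B_k-t_k+\|b_k\|^2,\qquad \frac{\operatorname{Det}B_{k+1}}{\operatorname{Det}B_k}\ge\frac{2(1-\sigma)\rho_k^2}{t_k\omega_k}.\tag{2.3}$$

**Proof** Assumption 2.1 gives $2D_{jl}\ge\max\{\|x_j-x_l\|^2,\|g_j-g_l\|^2/\kappa\}$. By (2.1) we have $0<\rho_k\le2$, $\rho_km_k\ge1$ and $m_k\le\|y_k\|^2/e_k\le\kappa\rho_k$. Hence $\rho_k^2\ge1/\kappa$. From $y_k^*=y_k-(1-\rho_k)m_ks_k$ we get $\|y_k^*\|\le2\|y_k\|$, which bounds $b_k$. Also,
$$e_k\le\|s_k\|\|y_k\|\le2\sqrt\kappa\,D_{k+1,k}\le2\sqrt\kappa\,\omega_kf_k,$$
and the lower bound on $e_k$ is part of (1.5).

The trace identity is immediate. The determinant ratio equals $(b_k^Ts_k)^2/s_k^TB_ks_k$, where $(b_k^Ts_k)^2=\rho_k^2e_k$ and $s_k^TB_ks_k=t_k\omega_k^2f_k^2/\|g_k\|^2$. ∎

The next lemma shows that the trace cannot be replenished quickly while the method makes little progress. Define
$$\Phi_k=\ln\operatorname{Det}\big(I+B_k+20\kappa\,g_kg_k^T/f_k\big)\ge0.$$

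**Lemma 2.2** For every $k$,
$$\Phi_{k+1}-\Phi_k\ge\frac{2\|b_k\|^2-t_k}{40\kappa}-C\big(\kappa^{5/3}\omega_k+\kappa^{-1/6}\big).\tag{2.4}$$

**Proof** We drop the index $k$ where no confusion can arise. Put
$$z=(20\kappa/f_k)^{1/2}g_k,\qquad z^+=(20\kappa/f_k)^{1/2}g_{k+1},\qquad \eta^2=20\kappa e/f_k\le40\kappa^{3/2}\omega.$$
Use the inner product defined by $(I+C_k)^{-1}$, with norm $|\cdot|$. Since $C_ks=0$, the vector $s/\|s\|$ has unit length in this norm. Split vectors into their components along it and orthogonal to it:
$$b=(\beta,b'),\qquad z^+=(z_1^+,v),\qquad z=(z_1,\,v-\eta b').$$
The last formula holds because $y-y^*$ is parallel to $s$. By (2.2),
$$\beta^2=\rho^2m\ge\rho,\qquad \max\{|z_1|,|z_1^+|\}\le\frac{\eta\sqrt m}{1-\sigma}.$$

Since $f_{k+1}\le f_k$ and $\|g_k\|^2\ge2f_k$, we have
$$\Phi_{k+1}-\Phi_k\ge\ln\frac XY-\frac t{40\kappa},\tag{2.5}$$
where
$$X=\frac{\operatorname{Det}(I+C_k+bb^T+z^+z^{+T})}{\operatorname{Det}(I+C_k)},\qquad Y=\frac{\operatorname{Det}(I+C_k+zz^T)}{\operatorname{Det}(I+C_k)}.$$
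Let $S=1+|v|^2+\frac12|b'|^2$. Expanding the determinants and using the Cauchy-Schwarz inequality,
$$X\ge S+\beta^2+\tfrac12|b'|^2+|\beta v-z_1^+b'|^2,\qquad Y\le(1+2\eta^2)(S+z_1^2).$$

*Case 1: $2\eta\le(1-\sigma)\rho$.* Here $|z_1|,|z_1^+|\le\beta/2$, so
$$\beta^2|v|^2\le(1+\beta^2)\big(|\beta v-z_1^+b'|^2+\tfrac14|b'|^2\big).$$
Using $\rho\le\min\{2,\beta^2\}$, we obtain
$$X\ge S+\beta^2+\tfrac14|b'|^2+\tfrac\rho3|v|^2\ge(1+\rho/4)(S+z_1^2).$$
Hence $\ln(X/Y)\ge\rho/5-2\eta^2$.

*Case 2: $2\eta>(1-\sigma)\rho$.* We use $X\ge S\ge1$, which gives $\ln(X/Y)\ge-2\eta^2-\ln(1+z_1^2)$. From $m\le\kappa\rho\lesssim\kappa\eta$ and (2.2),
$$z_1^2=20\kappa\,\omega^2f_km/e\lesssim\kappa^{5/2}\omega^2(f_k/e)^{1/2}\lesssim\kappa^{5/2}\omega^{3/2}.$$
Since $\ln(1+x)\le\frac32x^{2/3}$, it follows that $\ln(1+z_1^2)\lesssim\kappa^{5/3}\omega$. Moreover,
$$\rho\lesssim\kappa^{3/4}\omega^{1/2}\le\kappa^{5/3}\omega+\kappa^{-1/6}.$$

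In both cases $\ln(X/Y)\ge\rho/5-C(\kappa^{5/3}\omega+\kappa^{-1/6})$. Now (2.4) follows from (2.5) and $\|b\|^2\le4\kappa\rho$. ∎

**Theorem 2.1** Suppose that Assumption 2.1 holds and $\lambda_1I\preceq B_0\preceq\lambda_2I$. There is $c=c(\delta,\sigma)>0$ such that every run of Algorithm MBFGS satisfies
$$f_K-f^*\le\exp(-cK\kappa^{-11/6})\,(f_0-f^*)\qquad\text{for }K\ge n\kappa^{1/6}\ln2\kappa.\tag{2.6}$$

**Proof** Let bars denote averages over $0\le k<K$. By (1.5), $f_K\le f_0\exp(-\delta K\bar\omega)$, so it suffices to prove $\bar\omega\gtrsim\kappa^{-11/6}$. We may assume $\bar\omega\le\kappa^{-11/6}$. Summing (2.4) and using the trace identity gives
$$K\bar t+2\operatorname{Tr}B_K-2\operatorname{Tr}B_0\le40\kappa\Phi_K+CK\kappa^{5/6}.$$
From $\ln(1+x)\le\ln40\kappa+x/(40\kappa)$ we get
$$\Phi_K\le\frac{\operatorname{Tr}B_K}{40\kappa}+n\ln40\kappa+\ln(1+40\kappa^2).$$
The bounds on $K$ and $B_0$ now yield $K\bar t+\operatorname{Tr}B_K\lesssim K\kappa^{5/6}$.

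In particular $\operatorname{Det}B_K\le(C\kappa K/n)^n\le(C')^K$, because $n\le2K$ and both $\kappa^n$ and $(K/n)^n$ are at most $\exp K$. Also $\operatorname{Det}B_0\ge1$. Multiply the determinant inequalities in (2.3), use $\rho_k^2\ge1/\kappa$, and apply the arithmetic-geometric mean inequality. The result is $\bar t\,\bar\omega\gtrsim1/\kappa$. Since $\bar t\lesssim\kappa^{5/6}$, the theorem follows. ∎

**Remark 2.1** Without Lemma 2.2, the trace identity gives only $K\bar t+\operatorname{Tr}B_K\lesssim K\kappa$, and the same proof yields the exponent $2$. This simpler trace bound also holds for BFGS and WLQBFGS, whose added rank-one terms have trace at most $4\kappa$. In their determinant ratios, $\rho_k^2$ is replaced by $1$ and by $\rho_k$, respectively. Thus (2.6) holds with exponent $1$ for BFGS, as in [5], and with exponent $3/2$ for WLQBFGS.

## 3 A worst-case example

The example is periodic up to a half turn and a contraction. Each cycle consists of $N\asymp\kappa^{1/6}$ *regular steps* and one *short step*. The regular steps have small $\rho_k$ and take the iterates about halfway round a small ellipse. They use up part of the one large eigenvalue of $B_k$, and the short step restores it. A whole cycle reduces $f$ only by a relative amount of order $\kappa^{-5/3}$.

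Put $\tau=(\delta+\sigma)/2$. We take $\eta>0$ small in terms of $\delta,\sigma$, and then an even integer $N$ large in terms of $\eta$. Let $h=1/N$. Constants in $O(\cdot)$ depend only on $\delta,\sigma$. Constants in $\lesssim$ and $\asymp$ may also depend on $\eta$.

We identify $R^3$ with $\mathbb C\times R$, and $w\in\mathbb C$ with the real vector $(w,0)$. Write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$ and $\hat p=(p,h^{-3})$ for $p\in\mathbb C$.

The construction depends on $N+7$ real parameters in the box
$$\begin{gathered}R\in[\tfrac12,2],\qquad \psi\in[-1,1],\qquad \beta\in[0.6,0.7],\qquad |\xi_k|\le h^3\quad(0\le k<N),\\ |\operatorname{Re}p_0|,\ |\operatorname{Im}p_0|,\ |\operatorname{Re}u_0-4|,\ |\operatorname{Im}u_0|\le\sqrt\eta.\end{gathered}\tag{3.1}$$
They will be chosen in Lemma 3.3 to close the cycle. Until then, all estimates are uniform on this box.

### 3.1 Planar vectors

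Let $\Delta=(\pi-\eta+\eta^2\psi)h$ and $\varphi_0=-\eta$. Define
$$\chi_k=k\Delta,\quad \varphi_{k+1}=\chi_k-\tau\theta_k\quad(0\le k<N),\qquad \chi_N=\varphi_N+h^{50},$$
where $\theta_k=\chi_k-\varphi_k$. Put $\nu_k=\mathrm ie^{\mathrm i\chi_k}$. For $k<N$ we have $\theta_k=\tau^k\eta+\Delta(1-\tau^k)/(1-\tau)$. This sequence decreases and lies in $[h,\eta]$, and
$$1\le\sum_{k<N}\theta_k=O(1),\qquad (1-\tau^2)\sum_{k<N}\theta_k^2=\eta^2+O(h),\qquad \varphi_N=\pi-\eta+\eta^2\psi+O(h).\tag{3.2}$$

**Lemma 3.1** There are $a_k,r_k,c_k\in\mathbb C$ $(0\le k\le N)$, of size $O(\eta)$ and continuous in the parameters, with the following properties. The vectors $a_k$ and $r_k$ are positive multiples of $e^{\mathrm i\varphi_k}$ and $e^{\mathrm i\chi_k}$. With $a_{N+1}=a_0$ and $r_{N+1}=r_0$,
$$r_kr_k^T+c_kc_k^T=a_{k+1}a_{k+1}^T+r_{k+1}r_{k+1}^T.\tag{3.3}$$
Moreover:

(i) $\theta_k^{3/2}\lesssim\langle c_k,\nu_k\rangle\lesssim\theta_k$ for $k<N$, and $c_N=-\eta/2+O(h)$.

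(ii) $\sum_{k=0}^N|a_k|^2=\eta^2+O(h)$ and $|a_{N/2}|^2=\beta\eta^2+O(h)$. The other indices with $2\sqrt N<k<N$ contribute $O(\eta^3)$ to the sum.

(iii) $|a_1|,|r_1|\gtrsim1$.

**Proof** Identity (3.3) holds whenever, for some angle $\vartheta$,
$$r_k=r_{k+1}\cos\vartheta+a_{k+1}\sin\vartheta,\qquad c_k=r_{k+1}\sin\vartheta-a_{k+1}\cos\vartheta.\tag{3.4}$$
Start with $r_0=\eta/2$. For $k<N$, write $r_k=Pe^{\mathrm i\chi_{k+1}}+P'e^{\mathrm i\varphi_{k+1}}$, so that
$$P=q_k|r_k|,\qquad q_k=\frac{\sin\tau\theta_k}{\sin\theta_{k+1}},\qquad P'=\frac{\sin(\chi_{k+1}-\chi_k)}{\sin\theta_{k+1}}|r_k|.$$
Once $|a_{k+1}|>|P'|$ is chosen, we obtain (3.4) by setting $\sin\vartheta=P'/|a_{k+1}|$, $\cos\vartheta>0$ and $|r_{k+1}|=P/\cos\vartheta$.

For $k\le N-2$ we have $\theta_{k+1}=\tau\theta_k+\Delta\le\theta_k$. Hence $\tau\le q_k<1$ and $1-q_k\ge\cos\eta\,\sin\Delta/\sin\theta_{k+1}$. Choose
$$|a_{k+1}|^2=\frac{P'^2}{1-q_k}+\eta^3\theta_k,$$
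and add $\beta\eta^2$ to the right side when $k+1=N/2$. Then $\cos^2\vartheta\ge q_k$, and so
$$|r_{k+1}|^2\le q_k|r_k|^2,\qquad \frac{P'^2}{1-q_k}\le\frac{|r_k|^2-|r_{k+1}|^2}{\cos^2\eta}.$$
Summation gives $\sum_{k=1}^{N-1}|a_k|^2\le(0.95+O(\eta))\eta^2$. For $k\ge\sqrt N$ we have $\theta_{k+1}=O(\Delta)$, so $q_k$ is bounded away from $1$. Thus $|r_k|\le h^{200}$ for $\frac32\sqrt N\le k<N$.

For $k=N-1$, choose $|a_N|^2=\eta^2-\sum_{j=1}^{N-1}|a_j|^2\ge\eta^2/25$. Here $P$ and $P'$ are $O(h^{150})$, so $\cos\vartheta=1+O(h)$ and $r_N=O(h^{150})$.

For every $k<N$, formula (3.4) gives $a_{k+1}=r_k\sin\vartheta-c_k\cos\vartheta$. Since $r_k\perp\nu_k$,
$$\langle c_k,\nu_k\rangle=|a_{k+1}|\sin(\tau\theta_k)/\cos\vartheta.$$
The bounds in (i) follow from $|a_{k+1}|^2\ge\eta^3\theta_k$ and $\cos^2\vartheta\ge\tau$.

Finally, write $r_N=Pr_0+P'e^{\mathrm i\varphi_0}$ with real $P,P'$. Then $|P|,|P'|\lesssim h^{150}$, and $P'<0$ because $\operatorname{Im}r_N>0$. Take $\cos\vartheta=P$, $\sin\vartheta=-\sqrt{1-P^2}$ and $|a_0|=P'/\sin\vartheta$. This gives (3.4) for $k=N$, with $c_N=-\eta/2+O(h)$. Statements (ii) and (iii) follow from the choices above. ∎

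### 3.2 One cycle of the method

We construct data of the form
$$B_k=T_k\hat p_k\hat p_k^T+a_ka_k^T+r_kr_k^T,\qquad g_k=h^3\ell_k\hat\gamma_k,\qquad x_k=(h^6u_k,v_k).\tag{3.5}$$
For $k\le N$, the vector $z_k=\gamma_k-p_k$ will be a positive multiple of $e^{\mathrm i\varphi_k}$. The matrix $B_k$ is positive definite when $T_k>0$. The initial values are
$$T_0=\ell_0=v_0=1,\qquad z_0=Re^{-\mathrm i\eta},\qquad f_0=\tfrac12g_0^Tx_0.$$

For $0\le k\le N$, put
$$w_k=\frac{|a_k|^2}{T_k|z_k|^2},\quad T_k'=\frac{T_k}{1+w_k},\quad p_k'=p_k-w_kz_k,\quad \bar d_k=\big(\nu_k,\,-h^3\langle p_k',\nu_k\rangle\big).$$
Direct expansion, using that $a_k$ is parallel to $z_k$, gives
$$B_k=C_k+(T_k-T_k')\hat\gamma_k\hat\gamma_k^T,\qquad C_k=T_k'\hat p_k'\hat p_k'^T+r_kr_k^T.$$
Also $\hat p_k'^T\bar d_k=0$, $C_k\bar d_k=0$ and
$$g_k^T\bar d_k=-h^3\ell_k(1+w_k)|z_k|\sin\theta_k<0.\tag{3.6}$$
Hence $\bar d_k$ is a positive multiple of $-B_k^{-1}g_k$, and $C_k$ is the sum of the first two terms in (1.4).

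Next define
$$\frac1{T_{k+1}}=\frac1{T_k'}-\xi_k^2,\qquad p_{k+1}=p_k'+\xi_kc_k,\qquad b_k=\sqrt{\frac{T_{k+1}}{T_k'}}\,\big(c_k+\xi_kT_k'\hat p_k'\big),\tag{3.7}$$
where $\xi_N>0$ is chosen so that $T_{N+1}=1$. Expansion gives
$$T_k'\hat p_k'\hat p_k'^T+b_kb_k^T=T_{k+1}\hat p_{k+1}\hat p_{k+1}^T+c_kc_k^T.$$
By (3.3), $C_k+b_kb_k^T$ is therefore the matrix $B_{k+1}$ in (3.5). The step is
$$y_k=\sqrt{e_k}\,b_k+h^3\ell_k\zeta_k\bar d_k,\qquad s_k=\frac{e_k\bar d_k}{y_k^T\bar d_k},\qquad f_{k+1}=f_k+g_{k+1}^Ts_k-\tfrac12\sqrt{e_k}\,b_k^Ts_k.\tag{3.8}$$
Then $s_k^Ty_k=e_k$. The vector $\sqrt{e_k}\,b_k$ differs from $y_k$ by a multiple of $s_k$, and its inner product with $s_k$ is $2D_{k,k+1}$. It therefore equals $y_k^*$, and **the update is exactly (1.4)**.

It remains to choose $e_k$ and $\zeta_k$. Let $U(\chi)$ be the point with outward normal $e^{\mathrm i\chi}$ on the ellipse with semi-axes $4$ and $1$. Thus $U(0)=4$, $U(\pi/2)=\mathrm i$ and $U'(\chi)=|U'(\chi)|\,\mathrm ie^{\mathrm i\chi}$.

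* For a regular step, $k<N$, take $e_k=(1-\tau)R\,\theta_kh^9\Delta|U'(\chi_k)|$. Choose $\zeta_k$ so that $z_{k+1}$ is a real multiple of $e^{\mathrm i\varphi_{k+1}}$.
* For the short step, $k=N$, take $\zeta_N=0$ and $\sqrt{e_N}=(1-\tau)|g_N^T\bar d_N|/b_N^T\bar d_N$.

**Lemma 3.2** The construction is well defined and continuous on the box (3.1). Every step is a descent step satisfying (1.5) and $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$. For $k\le N$,
$$\begin{gathered}T_k=1+O(\eta^2),\qquad |z_k|=R+O(\eta^2),\qquad p_k=p_0+O(\eta^2),\qquad \ell_k=1+O(h),\\ u_k=U(\chi_k)+u_0-4+O(\eta),\qquad v_k=1+O(h^9).\end{gathered}\tag{3.9}$$
The regular steps satisfy
$$\begin{gathered}y_k=(1-\tau)Rh^3\theta_k\big(\nu_k+O(\eta)\big),\qquad s_k=h^6\Delta|U'(\chi_k)|\big(\nu_k+O(\eta)\big),\\ h^{12}\theta_k^2\lesssim s_k^Ty_k^*\lesssim h^{12}\theta_k.\end{gathered}\tag{3.10}$$
The short step satisfies
$$y_N^*=y_N,\qquad \|s_N\|+\|y_N\|\lesssim h^{50},\qquad \|s_N\|^2+h^6\|y_N\|^2\lesssim e_N.\tag{3.11}$$
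Finally, $\xi_N=\eta/R+O(\eta^3)$ and $f_0-f_{N+1}\asymp h^{10}$.

**Proof** Let $k<N$. Suppose that, up to index $k$, the four errors in the first line of (3.9) are at most $\eta$. Then $\|b_k\|=O(1)$, $\sqrt{e_k}=O(h^5)$ and $\bar d_k=\nu_k+O(h^3)$. The vector $\ell_{k+1}z_{k+1}/\ell_k$ is an affine function of $\zeta_k$, of the form
$$(1+w_k)z_k+O(h^2)+\zeta_k\big(\nu_k+O(h^6)\big).$$
Since $\nu_k$ is nearly orthogonal to $e^{\mathrm i\varphi_{k+1}}$, there is exactly one admissible $\zeta_k$. It makes $z_{k+1}$ a positive multiple of $e^{\mathrm i\varphi_{k+1}}$. Taking components along $\nu_k$ and $e^{\mathrm i\chi_k}$ gives
$$\zeta_k=(1+w_k)|z_k|\cos\theta_k\,(\tan\theta_k-\tan\tau\theta_k)+O(h^2),$$
$$|z_{k+1}|=(1+w_k)|z_k|\frac{\cos\theta_k}{\cos\tau\theta_k}+O(h^2),\qquad \ell_{k+1}=\ell_k+O(h^5).\tag{3.12}$$
We have $\sum w_j=O(\eta^2)$ and $\sum\theta_j^2=O(\eta^2)$. Summing (3.7) and (3.12) therefore proves the first line of (3.9) at index $k+1$, which closes the induction.

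As $\theta_k\ge h$, we get $\zeta_k=(1-\tau)R\theta_k(1+O(\eta))$. This gives the formulas for $y_k$ and $s_k$. Summing the steps gives the second line of (3.9). The bounds on $s_k^Ty_k^*=\sqrt{e_k}\,b_k^Ts_k$ follow from $e_k\asymp h^{10}\theta_k$, $\|s_k\|\asymp h^7$, $b_k^T\bar d_k\asymp\langle c_k,\nu_k\rangle$ and Lemma 3.1(i).

For the short step,
$$\xi_N^2=\sum_{k\le N}\frac{w_k}{T_k}-\sum_{k<N}\xi_k^2=\frac{\eta^2}{R^2}+O(\eta^4).$$
Also $\langle c_N,\nu_N\rangle=\frac\eta2\sin\chi_N+O(h)$, which is positive and $\asymp1$. Since $\theta_N=h^{50}$, we obtain $\sqrt{e_N}\asymp h^{53}$. Together with $\|b_N\|\lesssim h^{-3}$ and $\|s_N\|\asymp\sqrt{e_N}$, this proves (3.11).

By (3.6), (3.10) and the choice of $e_N$, every step has
$$g_{k+1}^Ts_k/g_k^Ts_k=\tau+O(\eta)\in(\delta,\sigma).$$
Moreover, $f_k-f_{k+1}=-g_{k+1}^Ts_k+\frac12s_k^Ty_k^*$ with $s_k^Ty_k^*>0$. Hence the step conditions hold and $f_k-f_{k+1}\asymp e_k$. Summing and using (3.2) gives $f_0-f_{N+1}\asymp h^{10}$. ∎

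Put $Q=\operatorname{diag}(-1,-1,1)$, $\lambda=(f_{N+1}/f_0)^{1/2}$ and $E_k=g_k^Tx_k-2f_k$. Since $f_0=\frac12+O(h^9)$, we have $1-\lambda\asymp h^{10}$.

**Lemma 3.3** The parameters in (3.1) can be chosen so that
$$x_{N+1}=\lambda Qx_0,\qquad g_{N+1}=\lambda Qg_0,\qquad B_{N+1}=QB_0Q.\tag{3.13}$$
For this choice, $p_0=O(\eta^2)$, $u_0=4+O(\eta)$, and $|E_k|\lesssim h^{50}$ for $0\le k\le N$.

**Proof** We use the Poincaré-Miranda theorem [11]. It states that a continuous map from a box in $R^m$ to $R^m$ has a zero if, for each $j$, its $j$th component is negative on the lower face and positive on the upper face of the $j$th coordinate. We assign one component to each parameter.

*The parameters $p_0$ and $u_0$.* By (3.7), (3.9) and (3.11),
$$p_{N+1}+p_0=2p_0+O(\eta^2),\qquad u_{N+1}+\lambda u_0=2(u_0-4)+O(\eta).\tag{3.14}$$

*The parameters $R$ and $\psi$.* By (3.2), (3.12) and Lemma 3.1(ii),
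$$(1+w_N)|z_N|=R+\eta^2/R-R\eta^2/2+O(\eta^4).$$
Furthermore, $z_{N+1}=(1+w_N)z_N-\xi_Nc_N+O(h)$, where $-\xi_Nc_N=\eta^2/(2R)+O(\eta^4)$ and $z_N/|z_N|=-1+O(\eta)$. Hence
$$R-|z_{N+1}|=\tfrac12\eta^2(R-1/R)+O(\eta^3),\qquad \arg z_{N+1}-(\pi-\eta)=\eta^2\psi+O(\eta^3).\tag{3.15}$$

*The parameter $\beta$.* Let $V_k=h^{-6}\hat p_k^Tx_k=\langle p_k,u_k\rangle+h^{-9}v_k$. Since $\hat p_k'^Ts_k=0$,
$$V_{k+1}-V_k=-w_k\langle z_k,u_k\rangle+\xi_k\langle c_k,u_{k+1}\rangle.$$
Here
$$w_k\langle z_k,u_k\rangle=\frac{|a_k|^2}R\Big(\langle e^{\mathrm i\chi_k},U(\chi_k)\rangle+O(\sqrt\eta)\Big).$$
The inner product on the right is $4+O(\eta)$ for $k\le2\sqrt N$ and for $k=N$. It is $1+O(\eta)$ for $k=N/2$. By Lemma 3.1(ii), the terms $w_k\langle z_k,u_k\rangle$ sum to $\eta^2(4-3\beta)/R+O(\eta^{5/2})$. The terms containing $\xi_k$ sum to $2\eta^2/R+O(\eta^{5/2})$, the main part coming from $k=N$. As $(1-\lambda)V_0\lesssim h$,
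$$V_{N+1}-\lambda V_0=\eta^2(3\beta-2)/R+O(\eta^{5/2}).\tag{3.16}$$

*The parameters $\xi_k$, $k<N$.* From (2.1), (3.7) and (3.8),
$$E_{k+1}-E_k=y_k^Tx_k-g_{k+1}^Ts_k+s_k^Ty_k^*=\sqrt{e_k}\,h^{-3}\xi_k\big(1+O(\eta)\big)+O(h^6).\tag{3.17}$$
At $\xi_k=\pm h^3$ the first term dominates, because $\sqrt{e_k}\gtrsim h^{11/2}$. We use the component $E_{k+1}-E_k$ for $k\le N-2$, and $E_{N+1}-E_{N-1}$ for $k=N-1$. The latter has the same estimate, since $|E_{N+1}-E_N|\lesssim h^{50}$.

All these components have the required signs, so they have a common zero. At that zero, (3.14) and (3.15) give $p_{N+1}=-p_0$, $u_{N+1}=-\lambda u_0$ and $\gamma_{N+1}=-\gamma_0$. Then (3.16) gives $v_{N+1}=\lambda$. Since $E_0=0$, we have $E_k=0$ for every $k\ne N$, and $E_{N+1}=0$ forces $\ell_{N+1}=\lambda$. Together with $T_{N+1}=1$, this proves (3.13). The bounds on $p_0$ and $u_0$ follow from (3.14). ∎

### 3.3 The objective function

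Extend the data to all integers $k$ by
$$x_{k+N+1}=\lambda Qx_k,\quad g_{k+N+1}=\lambda Qg_k,\quad f_{k+N+1}=\lambda^2f_k,\quad B_{k+N+1}=QB_kQ.$$
Formulas (1.3)–(1.5) are invariant under this symmetry, so every step is an MBFGS step.

**Lemma 3.4** For all integers $j$ and $l$,
$$D_{jl}\gtrsim\|x_j-x_l\|^2+h^6\|g_j-g_l\|^2.\tag{3.18}$$

**Proof** Shifting both indices by $N+1$ multiplies both sides by $\lambda^2$, so we may keep $0\le l\le N$. For $|k|\le2N+2$, put $\phi_k=\pi k/(N+1)$. Lemmas 3.2 and 3.3 give
$$\gamma_k=Re^{\mathrm i\phi_k}+O(\eta),\quad u_k=U(\phi_k)+O(\eta),\quad v_k=1+O(\eta^2h^9),\quad |f_k-f_0|\lesssim h^{10}.$$
The estimate of $v_k$ uses $v_{k+1}-v_k=-h^9\langle p_k',u_{k+1}-u_k\rangle$ and $p_k'=O(\eta^2)$.

*Case 1: $N/4<|j-l|\le N+1$.* Strict convexity of the ellipse gives
$$D_{jl}=h^9\big(R\langle e^{\mathrm i\phi_l},U(\phi_l)-U(\phi_j)\rangle+O(\eta)\big)\gtrsim h^9.$$
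The right side of (3.18) is $O(h^{12})$.

*Case 2: $0<|j-l|\le N/4$.* If the only step between the two points is short, (3.18) follows from (2.1) and (3.11). Otherwise, suppose first that $j<l$. Then
$$D_{jl}=\sum_{j\le k<l}D_{k,k+1}+\sum_{j\le k<k'<l}s_k^Ty_{k'}.\tag{3.19}$$
By (2.1) and (3.10), every regular step satisfies
$$\min\{D_{k,k+1},D_{k+1,k}\}\gtrsim\|s_k\|^2+h^6\|y_k\|^2\gtrsim h^{14}.$$
For regular $k$ and $k'$ in (3.19), the angle between $s_k$ and $y_{k'}$ is at most $\pi/4+O(\eta)$. Hence $s_k^Ty_{k'}\gtrsim h^7\|y_{k'}\|$.

Let $Y$ be the sum of $\|y_{k'}\|$ over the regular steps in (3.19) other than the first. Then $Y\lesssim h^3$, and the lengths of these steps sum to $\lesssim h^3Y$. The regular cross terms contribute $\gtrsim h^7Y\gtrsim h^6Y^2$. This accounts for these steps in (3.18), and the term $D_{k,k+1}$ accounts for the first regular step. A short step changes either side by $\lesssim h^{50}$, which is negligible compared with $h^{14}$.

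For $j>l$, we have instead
$$D_{jl}=\sum_{l\le k<j}D_{k+1,k}+\sum_{l\le k'<k<j}s_k^Ty_{k'}.$$
The same argument applies, with the last regular step in place of the first.

*Case 3: all remaining pairs.* Write the first index as $j'=j+2m(N+1)$, with $|j-l|\le N+1$ and $m\ne0$. Put $\alpha=\lambda^{2m}$. Then $x_{j'}=\alpha x_j$, $g_{j'}=\alpha g_j$ and $|\alpha-1|\gtrsim h^{10}$. Expansion gives
$$D_{j'l}=\alpha D_{jl}+(\alpha-1)^2f_j+(\alpha-1)F,\qquad F=f_j-f_l-E_l.$$
If no regular step lies between $j$ and $l$, then $|F|\lesssim h^{50}$, and the second term absorbs the third. Otherwise $|F|\lesssim h^{10}$ and $D_{jl}\gtrsim h^{14}$, so
$$|(\alpha-1)F|\le\tfrac14(\alpha-1)^2f_j+F^2/f_j,\qquad F^2\lesssim h^{20}\lesssim h^6\big(\alpha D_{jl}+(\alpha-1)^2\big).$$
In either case,
$$D_{j'l}\gtrsim\alpha D_{jl}+(\alpha-1)^2\gtrsim D_{jl}+(\alpha-1)^2,$$
where the last inequality uses $D_{jl}\lesssim1$. Since $\|x_j\|,\|g_j\|\lesssim1$, Cases 1 and 2 now give (3.18) for $(j',l)$. ∎

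**Theorem 3.1** There are constants $C$ and $\kappa_0$, depending only on $\delta,\sigma$, with the following property. Let $n\ge3$ and $\lambda_2/\lambda_1=\kappa\ge\kappa_0$. Then there exist a function satisfying Assumption 2.1, a matrix $\lambda_1I\preceq B_0\preceq\lambda_2I$, and an infinite run of Algorithm MBFGS such that
$$f_k-f^*\ge\tfrac34\exp(-Ck\kappa^{-11/6})\,(f_0-f^*)>0\qquad\text{for all }k\ge0.\tag{3.20}$$
All steps satisfy the strong Wolfe conditions. For each finite $K$, the first $K$ steps are also a run on a $C^\infty$ function that satisfies Assumption 2.1 and has the same minimum value.

**Proof** Fix $\eta$, and let $c\in(0,1]$ be a constant valid in (3.18). Put
$$\tilde f_k=f_k-\tfrac c2\|x_k\|^2,\qquad \tilde g_k=g_k-cx_k,\qquad M=2/(ch^6).$$
Lemma 3.4 gives
$$\tilde f_j-\tilde f_l-\tilde g_l^T(x_j-x_l)\ge\|\tilde g_j-\tilde g_l\|^2/(2M).$$
Following [10], define
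$$H(q)=\sup_{k\ge1}\big\{q^Tx_k-\tilde f_k+\|q-\tilde g_k\|^2/(2M)\big\}.$$
This function is finite and $1/M$-strongly convex. At $q=\tilde g_l$ the supremum is attained by $k=l$, so $x_l\in\partial H(\tilde g_l)$. Its conjugate $H^*$ is therefore convex, has an $M$-Lipschitz gradient, and satisfies $H^*(x_l)=\tilde f_l$ and $\nabla H^*(x_l)=\tilde g_l$.

Thus $f=H^*+\frac c2\|x\|^2$ interpolates the data for $k\ge1$. Letting $k\to\infty$ shows that its minimum is $f(0)=0$.

We start the run at index $1$. Lemma 3.1(iii), $\theta_1\ge\tau\eta$ and (3.5) give $I\lesssim B_1\lesssim h^{-6}I$. Hence there are $c_1,c_2>0$, depending only on $\delta,\sigma$, such that:

* $f$ is $2c_1$-strongly convex;
* $\nabla f$ is $(c_2h^{-6}/2)$-Lipschitz;
* $c_1I\preceq B_1\preceq c_2h^{-6}I$.

Choose the largest even $N$ with $c_2N^6/c_1\le\kappa$, and multiply $f$ and the matrices by $\lambda_1/c_1$. The values $f_k$ decrease and $1-\lambda\asymp h^{10}$, so
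$$f_{1+k}/f_1\ge\lambda^{2+2k/(N+1)}\ge\tfrac34\exp(-C'h^{11}k).$$
Since $h^{11}\asymp\kappa^{-11/6}$, this is (3.20) after renumbering. For $n>3$, add a quadratic in the other variables, start those variables at zero, and extend the matrices block-diagonally.

For the last statement, mollify $f$. This preserves its convexity and Lipschitz bounds. At the origin and at the finitely many iterates, the errors in the values and gradients tend to zero with the mollification radius. Remove these errors by adding affine functions multiplied by fixed smooth cutoffs with disjoint supports. The Hessian of the correction tends to zero uniformly, so the factors $2$ reserved above absorb it. ∎

Theorems 2.1 and 3.1 together prove (1.6). Table 1 compares the three methods.

**Table 1** Worst-case iterations for a relative error $\varepsilon\le1/2$ under WWP, for fixed $n\ge3$, large $\kappa$ and $\lambda_1I\preceq B_0\preceq\lambda_2I$

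| Method | Iterations | Source |
|---|---|---|
| BFGS | $O(\kappa\ln(1/\varepsilon))$ | [5] |
| WLQBFGS | $O(\kappa^{3/2}\ln(1/\varepsilon))$ | Remark 2.1 |
| MBFGS | $\Theta(\kappa^{11/6}\ln(1/\varepsilon))$ | Theorems 2.1 and 3.1 |

MBFGS had the best average performance in the experiments of [1], but its worst case is polynomially worse than that of both other methods.

The lower bound has three limitations. Its steps are admissible strong Wolfe steps, and we do not claim that a particular line search routine returns them. The smooth functions depend on $K$ and their third derivatives are not controlled, so eventual superlinear convergence on a fixed smooth function is not excluded. The sharp exponent for $n=2$ is not determined here.
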